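# Maximal Inequalities for a Regularization Proximal Point Algorithm and Akcoglu's Ergodic Theorem in Semifinite Noncommutative $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be the self-adjoint part of the $L_p$ space of a semifinite von Neumann algebra, $1<p<\infty$, and let $A$ be an $m$-accretive operator in $E$ with a zero and with order preserving resolvents. Under explicit conditions on the parameters, we prove a maximal inequality for the regularization proximal point algorithm when $A$ is positively homogeneous or $p=2$, and bilateral almost uniform convergence when $A$ is linear or $p=2$. The same method gives a maximal inequality for the Lin–Wittmann averages of every order preserving nonexpansive self-mapping of $E$ that fixes $0$. As a consequence, Akcoglu's maximal ergodic theorem, with bilateral almost uniform convergence of the averages, holds for every positive linear contraction of $E$. For these averages the constant is $p/(p-1)$ when $p\ge2$, which is best possible, and it has the optimal order $(p-1)^{-2}$ as $p\to1$.

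**AMS Subject Classification:** 47H06; 47H07; 47J25; 47A35; 46L52.

**Keywords:** Accretive operators, proximal point algorithm, regularization, maximal ergodic theorem, noncommutative $L_p$ spaces.

## 1 Introduction

Suppose that $A$ is an $m$-accretive operator in a Banach space $E$, with resolvents $J_r=(I+rA)^{-1}$ and a nonempty set of zeros $S=A^{-1}(0)$. The proximal point iterates $x_n=J_{r_n}x_{n-1}$ can fail to converge in norm [6]. Building on the work of Lehdili and Moudafi [12], Xu [20] studied the regularized scheme

$$x_n=J_{r_n}\big(t_nu+(1-t_n)x_{n-1}\big),\qquad n\ge1,\tag{1.1}$$

in Hilbert spaces. Tuyen [17] treated uniformly smooth spaces with a weakly sequentially continuous normalized duality mapping. Under two sets of conditions on the parameters, he proved that $x_n$ converges in norm to $Q_Su$, where $Q_S$ is the sunny nonexpansive retraction onto $S$. He also proved stability under perturbations of $A$ in the Hausdorff distance. For later results on norm convergence, see [2].

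If $A$ is linear, $r_n=1$ and $t_n=1/n$, then (1.1) gives $x_n=\frac1n\sum_{k=1}^nJ_1^ku$. Thus Tuyen's results are mean ergodic theorems. We look for the corresponding maximal and pointwise theorems.

The model is the theorem of Akcoglu [1] from 1975. If $T$ is a positive linear contraction of a classical $L_p$ space, $1<p<\infty$, then the averages

$$M_nu=\frac1n\sum_{k=0}^{n-1}T^ku\tag{1.2}$$

are dominated by one function of norm at most $\frac p{p-1}\|u\|$, and they converge almost everywhere. For nonlinear order preserving mappings, Krengel [11] showed that (1.2) can fail to converge almost everywhere. Lin and Wittmann [13] considered instead the averages $s_n/n$, where

$$s_0=0,\qquad s_n=u+Ts_{n-1}.\tag{1.3}$$

Dominated estimates and pointwise theorems for these were obtained in [13, 18], under assumptions on $T$ in both $L_1$ and $L_\infty$; see also [19].

In noncommutative $L_p$ spaces the order is not a lattice order, and even the linear problem is much harder. In 2007, Junge and Xu [10] proved the maximal ergodic theorem for positive operators that are contractive on both $L_1$ and $L_\infty$. Akcoglu's proof rests on an isometric dilation, and Junge and Le Merdy [9] showed that such dilations need not exist in the noncommutative setting. Hong, Ray and Wang [7] proved the maximal inequality for the closed convex hull of the positive Lamperti contractions. They state the case of a general positive contraction of a single $L_p$ space as an open problem. We know of no earlier solution, even for $p=2$.

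In this paper we work in the self-adjoint part of $L_p(\mathcal M)$, with $\mathcal M$ semifinite and $1<p<\infty$. For operators with order preserving resolvents, and under a growth condition on $r_n/t_n$, we obtain:

- a maximal inequality for (1.1), if $A$ is positively homogeneous or $p=2$ (Theorem 3.2);
- bilateral almost uniform convergence of (1.1), if $A$ is linear or $p=2$, provided $\inf r_n>0$ and $r_n/t_n\to\infty$ (Theorem 3.3).

We also prove a maximal inequality for (1.3), for every order preserving nonexpansive $T$ with $T0=0$ (Theorem 3.6). Its linear case solves the problem just mentioned (Corollary 3.7).

In place of the missing supremum of the iterates, we use a majorizing sequence of least energy. This is a substitute for the least concave majorant. One step of the iteration produces a competing majorant, and comparing the two gives the estimate. For $p<2$ we also need a lemma on powers of a monotone sequence of operators, which we derive from Markov's inequality for polynomials.

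Some ingredients have known antecedents. The telescoping of a convex function is as in Garsia's martingale inequality [5], and its combination with operator monotonicity for $p\ge2$ parallels the sharp dual Doob inequality of Sukochev and Zhou [16]. The duality used in Lemma 2.4 is that of Junge [8].

## 2 Preliminaries

Let $\mathcal M$ be a von Neumann algebra with a normal faithful semifinite trace $\tau$. We write $L_s$ for the real Banach space of self-adjoint elements of $L_s(\mathcal M,\tau)$, with the operator order. Throughout,

$$1<p<\infty,\qquad q=\frac p{p-1},\qquad E=L_p,$$

and $\|\cdot\|$ is the norm of $E$. We use the following standard facts [4, 14]. They hold for every exponent in $(1,\infty)$.

**(F1)** $E$ is uniformly convex and uniformly smooth, and $E^*=L_q$ under $\langle x,f\rangle=\tau(xf)$. An element $x$ is positive if and only if $\langle x,f\rangle\ge0$ for all $f\ge0$. In particular the positive cone is weakly closed.

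**(F2)** The gradient of the convex function $\|x\|^p/p$ is $j(x)=\operatorname{sgn}(x)|x|^{p-1}$. Hence $j$ is monotone and

$$\langle y-x,j(x)\rangle\le\tfrac1p\|y\|^p-\tfrac1p\|x\|^p.\tag{2.1}$$

The inverse of $j$ is the corresponding mapping for $L_q$, and $\|j(x)\|_q=\|x\|^{p-1}$.

**(F3)** (Löwner–Heinz) If $0\le a\le b$ are $\tau$-measurable and $0<\theta\le1$, then $a^\theta\le b^\theta$.

An operator $A:E\to2^E$ is $m$-accretive if each $J_r$, $r>0$, is a nonexpansive mapping defined on all of $E$. Then $y\in Ax$ is equivalent to $x=J_r(x+ry)$. A mapping $T$ is order preserving if $x\le y$ implies $Tx\le Ty$. We call $A$ positively homogeneous if $J_r(cx)=cJ_rx$ for all $c\ge0$ and $r>0$. Linear operators have this property.

**Lemma 2.1.** [15] *If $A$ is $m$-accretive in a uniformly smooth Banach space and $S=A^{-1}(0)\neq\emptyset$, then $J_ru\to Q_Su$ in norm as $r\to\infty$, for every $u$.*

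We say that $x_n\to x$ *in order* if, for each $\eta>0$, there is $b\ge0$ with $\|b\|\le\eta$ such that $-b\le x_n-x\le b$ for all large $n$. This implies convergence in norm.

We say that $x_n\to x$ *bilaterally almost uniformly* if, for each $\eta>0$, there is a projection $e\in\mathcal M$ with $\tau(1-e)\le\eta$ and $\|e(x_n-x)e\|_\infty\to0$. This is the usual noncommutative form of almost everywhere convergence.

**Lemma 2.2.** *i) If $\sum_n\|x_n\|^p<\infty$, then $x_n\to0$ in order.*

*ii) Convergence in order implies bilateral almost uniform convergence.*

*Proof.* i) Put $b_l=(\sum_{n\ge l}|x_n|^p)^{1/p}$. By (F3), $\pm x_n\le|x_n|\le b_l$ for $n\ge l$. Also $\|b_l\|^p=\sum_{n\ge l}\|x_n\|^p\to0$.

ii) Choose $b_k$ for $\eta=4^{-k}$ and put $b=\sum_{k\ge1}2^kb_k$. For each $k$, we have $\pm(x_n-x)\le2^{-k}b$ for large $n$. If $e$ is the spectral projection of $b$ for $[0,R]$, then $\|e(x_n-x)e\|_\infty\le2^{-k}R$ for these $n$. Finally, $\tau(1-e)\le\|b\|^p/R^p$. □

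**Lemma 2.3.** *If $0\le g\le f$ in $L_q$, then $\tau(f^{q-1}g)\ge\tau(g^q)$.*

*Proof.* For $q\le2$, use (F3). Let $q>2$ and $\rho>1$. For $k\in\mathbb Z$, let $e_k$ be the spectral projection of $g$ for $(\rho^k,\rho^{k+1}]$. It has finite trace, and $\tau(e_kf)\ge\rho^k\tau(e_k)$. If $e_k\ne0$, Jensen's inequality for the spectral distribution of $f$ in the state $\tau(e_k\,\cdot)/\tau(e_k)$ gives $\tau(e_kf^{q-1})\ge\rho^{k(q-1)}\tau(e_k)$. Since $g\ge\sum_k\rho^ke_k$,

$$\tau(f^{q-1}g)\ge\sum_k\rho^{kq}\tau(e_k)\ge\rho^{-q}\tau(g^q).$$

Let $\rho\to1$. □

Powers greater than one do not preserve the operator order. The next lemma shows that along a monotone sequence they do preserve the existence of a common majorant. Put

$$\Gamma_p=1\quad(p\ge2),\qquad\Gamma_p=\lceil q\rceil\quad(1<p<2).$$

**Lemma 2.4.** *Let $y_1,\dots,y_N\in E$ satisfy $j(y_1)\ge\dots\ge j(y_N)\ge0$. Then there is $b\in E$ such that $0\le y_n\le b$ for all $n$ and $\|b\|\le\Gamma_p\|y_1\|$.*

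*Proof.* Write $\psi_n=j(y_n)$, so that $y_n=\psi_n^{q-1}\ge0$. If $p\ge2$, then $y_n$ is decreasing by (F3), and we take $b=y_1$.

Let $p<2$, $d=\lceil q\rceil$ and $d'=d/(d-1)$. We may assume $\|y_1\|=1$. By (F3), the elements $a_n=\psi_n^{q/d}\in L_d$ are decreasing, and $\|a_1\|_d=1$. We claim that

$$\sum_{n=1}^N\tau(a_n^{d-1}h_n)\le d\,\Big\|\sum_{n=1}^Nh_n\Big\|_d\qquad\text{for all }h_n\ge0\text{ in }L_d.\tag{2.2}$$

Assume $\|\sum h_n\|_d=1$ and put $a_0=a_1$. For $\theta\in[0,1]$ and $0\le n\le N$, define

$$c_n=(1-\theta)a_n+\theta\sum_{k>n}h_k.$$

Then $c_n\ge0$, $\|c_0\|_d\le1$ and $c_{n-1}-c_n\ge\theta h_n$. By (2.1) in $L_d$,

$$0\le d\theta\,\tau(c_n^{d-1}h_n)\le\|c_{n-1}\|_d^d-\|c_n\|_d^d.$$

Therefore the function

$$P(\theta)=d\theta\sum_{n=1}^N\tau(c_n^{d-1}h_n)$$

takes values in $[0,1]$ on $[0,1]$. Since $d$ is an integer, $P$ is a polynomial of degree at most $d$.

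Markov's inequality [3] says that a polynomial of degree at most $d$ with modulus at most $1$ on $[-1,1]$ has derivative of modulus at most $d^2$ there. Applied to $2P((1+s)/2)-1$, it gives $P'(0)\le d^2$. As $P'(0)=d\sum_n\tau(a_n^{d-1}h_n)$, this proves (2.2).

Next consider the set

$$B=\{(c-g_1,\dots,c-g_N):\ \|c\|_{d'}\le d,\ g_n\ge0\}\subset(L_{d'})^N.$$

It is convex, and it is weakly closed as the sum of a weakly compact set and a weakly closed one. A functional $(h_n)\in(L_d)^N$ is bounded above on $B$ only if all $h_n\ge0$, and its supremum is then $d\|\sum h_n\|_d$. By (2.2) and the separation theorem, $(a_n^{d-1})_n\in B$. So there is $c$ with $a_n^{d-1}\le c$ for all $n$ and $\|c\|_{d'}\le d$.

Since $d\ge q$, we have $d'/p\le1$. By (F3),

$$y_n=(a_n^{d-1})^{d'/p}\le b:=c^{d'/p},$$

and $\|b\|=\|c\|_{d'}^{d'/p}\le d$. □

## 3 Main results

Let $r_n>0$ and $t_n\in(0,1]$, and put

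$$\lambda_n=\frac{r_n}{t_n},\qquad\kappa_n=\frac{1-t_n}{t_n}\Big(\frac{\lambda_n}{\lambda_{n-1}}-1\Big).\tag{3.1}$$

We use the following two hypotheses.

**(H)** $A$ is $m$-accretive in $E$, its resolvents are order preserving, and $0\in A0$. Moreover, $A$ is positively homogeneous or $p=2$.

**(P)** $t_1=1$, the sequence $\{\lambda_n\}$ is strictly increasing, and $0\le\alpha\le\kappa_n\le\beta$ for $n\ge2$. Moreover $\gamma>0$, where

$$\gamma=1-\frac{\max\{1,\beta\}}p\quad(p\ge2),\qquad\gamma=1-\frac{\max\{1,\beta\}}p-\frac{\beta-\alpha}q\quad(p<2).$$

Both the maximal inequality and the convergence theorem come from one estimate.

**Lemma 3.1.** *Assume* (H) *and* (P)*, and let $\{x_n\}$ be given by* (1.1)*. Let $0<\mu<\lambda_1$, $\sigma=\mu/\lambda_1$ and $z=J_\mu u$. For every $N$ there are an element $b\ge0$ and a number $Y\ge0$ such that*

$$x_n\le b\quad(1\le n\le N),\qquad\|b\|\le\Gamma_pY+\sigma\|z\|,\tag{3.2}$$

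*and*

$$(\gamma-p\sigma)Y^p\le(1+p\sigma)\|z\|Y^{p-1}+\|z\|^{p-1}(\|u\|-\|z\|).\tag{3.3}$$

*Proof.* Since $t_1=1$, the iterates do not depend on $x_0$, and we set $x_0=z$. Put $\lambda_0=\mu$, $\lambda_{-1}=0$ and $\delta_n=\lambda_n-\lambda_{n-1}$. Then (3.1) gives $\kappa_1=0$. For $w=(w_0,\dots,w_N)\in E^{N+1}$, define

$$y_0=w_0,\qquad y_n=\frac{\lambda_nw_n-\lambda_{n-1}w_{n-1}}{\delta_n}\quad(n\ge1),\qquad\Phi(w)=\frac1p\sum_{n=0}^N\delta_n\|y_n\|^p.$$

*Step 1. Resolvents do not increase $\Phi$.* We claim that, for $s>0$,

$$\Phi(J_sw_0,\dots,J_sw_N)\le\Phi(w).\tag{3.4}$$

Note that $J_s0=0$. If $A$ is positively homogeneous, then

$$\lambda_nJ_sw_n-\lambda_{n-1}J_sw_{n-1}=J_s(\lambda_nw_n)-J_s(\lambda_{n-1}w_{n-1}),$$

so (3.4) holds term by term. If $p=2$, the identity

$$\|\lambda a-\lambda'a'\|^2=\lambda\lambda'\|a-a'\|^2+(\lambda-\lambda')(\lambda\|a\|^2-\lambda'\|a'\|^2)$$

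yields

$$2\Phi(w)=\lambda_N\|w_N\|^2+\sum_{n=1}^N\frac{\lambda_n\lambda_{n-1}}{\delta_n}\|w_n-w_{n-1}\|^2,$$

and (3.4) follows again. (This formula is the discrete form of the invariance of the Dirichlet integral under time inversion.)

*Step 2. The majorant of least energy.* The function $\Phi$ is convex, differentiable and coercive on a reflexive space. Hence it attains its minimum on the nonempty closed convex set

$$\mathcal W=\{w:\ w_0=z,\ w_n\ge x_n\text{ for }1\le n\le N\}.$$

From now on $w$ is a minimizer. Put $\psi_n=j(y_n)$, $\psi_{N+1}=0$ and $\xi_n=\psi_n-\psi_{n+1}$. Summation by parts gives

$$\Phi'(w)h=\sum_{n=0}^N\lambda_n\langle h_n,\xi_n\rangle.\tag{3.5}$$

For $n\ge1$ we may add any positive element to $w_n$ without leaving $\mathcal W$. Thus $\xi_n\ge0$ for $n\ge1$, that is,

$$\psi_1\ge\dots\ge\psi_N\ge0.\tag{3.6}$$

In particular $y_n\ge0$ for $n\ge1$. Let $Y=\|y_1\|$, and for $n\ge1$ put

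$$\bar y_n=\frac1{\lambda_n}\Big(\lambda_1y_1+\sum_{k=2}^n\delta_ky_k\Big).$$

This is a convex combination of $y_1,\dots,y_n$. Since $\lambda_nw_n=\sum_{k=0}^n\delta_ky_k$,

$$w_n=\bar y_n+\frac\mu{\lambda_n}(z-y_1).\tag{3.7}$$

By (3.6) and Lemma 2.4, there is $c\ge y_1,\dots,y_N$ with $\|c\|\le\Gamma_pY$. Then $x_n\le w_n\le c+\sigma|z|$, which proves (3.2).

*Step 3. A competing majorant.* For $w'\in E^{N+1}$, define

$$f_0(w')=\frac{u-w'_0}\mu,\qquad f_n(w')=\frac{t_nu+(1-t_n)w'_{n-1}-w'_n}{r_n}\quad(n\ge1).$$

For $x=(x_0,\dots,x_N)$ we have $f_n(x)\in Ax_n$, so $x_n=J_s(x_n+sf_n(x))$ for every $s>0$. If $0<s\le\min_{n\le N}r_n$, then

$$w_n+sf_n(w)\ge x_n+sf_n(x),$$

with equality for $n=0$. As $J_s$ preserves order, $\big(J_s(w_n+sf_n(w))\big)_n$ belongs to $\mathcal W$. Minimality and (3.4) give $\Phi(w)\le\Phi(w+sf(w))$. Letting $s\to0$ and using (3.5), we obtain

$$\sum_{n=0}^N\langle\lambda_nf_n(w),\xi_n\rangle\ge0.\tag{3.8}$$

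For $n\ge1$ we have $w_{n-1}-w_n=(\delta_n/\lambda_{n-1})(w_n-y_n)$. Consequently

$$\lambda_nf_n(w)=u-v_n,\qquad\text{where }v_n=(1-\kappa_n)w_n+\kappa_ny_n.$$

Also $\lambda_0f_0(w)=u-z$, $\xi_0=j(z)-\psi_1$ and $\sum_{n=0}^N\xi_n=j(z)$. So (3.8) gives

$$\sum_{n=1}^N\langle v_n,\xi_n\rangle\le\langle z,\psi_1\rangle+\langle u-z,j(z)\rangle\le\|z\|Y^{p-1}+\|z\|^{p-1}(\|u\|-\|z\|).\tag{3.9}$$

*Step 4. A lower bound for the left side of* (3.9). Put

$$\Sigma_1=\sum_{n=1}^N\langle y_n,\xi_n\rangle,\qquad\Sigma_2=\sum_{n=1}^N\langle\bar y_n,\xi_n\rangle.$$

We first show that

$$\Sigma_1\ge Y^p/q,\qquad Y^p/q\le\Sigma_2\le Y^p.\tag{3.10}$$

By (2.1) in $L_q$, we have $\langle y_n,\xi_n\rangle\ge\frac1q(\|\psi_n\|_q^q-\|\psi_{n+1}\|_q^q)$. Summing gives the first inequality. Next,

$$\Sigma_2=Y^p+\sum_{n=2}^N\langle\bar y_n-\bar y_{n-1},\psi_n\rangle,\qquad\bar y_n-\bar y_{n-1}=\frac{\delta_n}{\lambda_{n-1}}(y_n-\bar y_n).$$

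By (3.6) and Lemma 2.3, $\langle y_k,\psi_n\rangle\ge\langle y_n,\psi_n\rangle$ for $1\le k\le n$. Hence $\langle y_n-\bar y_n,\psi_n\rangle\le0$, and $\Sigma_2\le Y^p$. On the other hand, the monotonicity of $j$ and (2.1) give

$$\langle\bar y_n-\bar y_{n-1},j(y_n)\rangle\ge\langle\bar y_n-\bar y_{n-1},j(\bar y_n)\rangle\ge\tfrac1p(\|\bar y_n\|^p-\|\bar y_{n-1}\|^p).$$

Thus $\Sigma_2\ge Y^p-Y^p/p$, and (3.10) is proved.

Let $\bar v_n=(1-\kappa_n)\bar y_n+\kappa_ny_n$. Since $y_n,\bar y_n\ge0$ and $\bar y_1=y_1$,

$$\bar v_n\ge(1-\beta)\bar y_n+\alpha y_n\qquad(n\ge1).$$

If $p\ge2$, then $\bar y_n\ge y_n$ by (3.6) and (F3), so this inequality also holds with $\beta$ in place of $\alpha$. We now use (3.10), taking the lower bound for $\Sigma_2$ if $\beta\le1$ and the upper bound if $\beta>1$. In each case,

$$\sum_{n=1}^N\langle\bar v_n,\xi_n\rangle\ge\gamma Y^p.$$

Finally, $\gamma>0$ implies $\beta<p$, so $|1-\kappa_n|\le p$. By (3.7), $v_n\ge\bar v_n-p\sigma(|z|+y_1)$. Since $\sum_{n\ge1}\xi_n=\psi_1$,

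$$\sum_{n=1}^N\langle v_n,\xi_n\rangle\ge\gamma Y^p-p\sigma(\|z\|+Y)Y^{p-1}.$$

Together with (3.9), this is (3.3). □

**Theorem 3.2.** *Assume* (H) *and* (P)*. For every $u\in E$ there are $b,b'\ge0$ in $E$ such that the sequence* (1.1) *satisfies*

$$-b'\le x_n\le b\quad(n\ge1),\qquad\|b\|,\|b'\|\le\frac{\Gamma_p}\gamma\|u\|.$$

*Proof.* Apply Lemma 3.1 with $p\sigma<\gamma$, and note that $\|z\|\le\|u\|$. If $Y>\|z\|$, dividing (3.3) by $Y^{p-1}$ gives

$$Y\le\frac{1+p\sigma}{\gamma-p\sigma}\|u\|.$$

This bound is trivial if $Y\le\|z\|$. Let $N\to\infty$ and $\sigma\to0$, and take a weak cluster point of the majorants in (3.2). By (F1), it has the properties required of $b$. For $b'$, apply the same argument to the operator $x\mapsto-A(-x)$ and the point $-u$. □

**Theorem 3.3.** *Let $A$ be an $m$-accretive operator in $E$ with order preserving resolvents and $S=A^{-1}(0)\neq\emptyset$. Suppose that $A$ is linear or $p=2$, and that*

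*i) $\inf_nr_n>0$, and $\lambda_n$ increases strictly to $\infty$;*

*ii) $\limsup_n\kappa_n<p$, and $\{\kappa_n\}$ converges if $p<2$.*

*Then, for all $u,x_0\in E$, the sequence* (1.1) *converges to $Q_Su$ in order. In particular it converges in norm and bilaterally almost uniformly.*

*Proof.* Translate the origin to $Q_Su$. This leaves a linear $A$ unchanged. Then (H) holds, and $J_ru\to0$ as $r\to\infty$ by Lemma 2.1. By ii), we can choose $m_0$, $\alpha$ and $\beta$ such that $0\le\alpha\le\kappa_n\le\beta$ for $n>m_0$ and $\gamma>0$.

Fix $m\ge m_0$. Let $x'_m=J_{\lambda_m}u$, and define $x'_n$ for $n>m$ by the recursion (1.1). After renumbering, this sequence satisfies (P), with first step $t=1$, $r=\lambda_m$. Apply Lemma 3.1 with $\sigma=\gamma/(2p)$, so that $z=J_{\sigma\lambda_m}u$. Put

$$\rho_m=\|z\|^{1/q}\|u\|^{1/p}.$$

Then $\|z\|\le\rho_m$, and $\rho_m\to0$ as $m\to\infty$. From (3.3),

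$$\tfrac\gamma2Y^p\le2\rho_mY^{p-1}+\rho_m^p,$$

which implies $Y\le6\rho_m/\gamma$. So the majorant in (3.2) has norm at most $7\Gamma_p\rho_m/\gamma$. As in the proof of Theorem 3.2, we let $N\to\infty$ and repeat the argument for $-A(-\,\cdot)$. Adding the two majorants gives $b_m\ge0$ with

$$-b_m\le x'_n\le b_m\quad(n\ge m),\qquad\|b_m\|\le14\,\Gamma_p\rho_m/\gamma.\tag{3.11}$$

It remains to compare $x_n$ with $x'_n$. By nonexpansiveness,

$$\|x_n-x'_n\|\le\|x_m-x'_m\|\prod_{k=m+1}^n(1-t_k).$$

Put $\kappa=\max\{1,\beta\}$, so that $\kappa<p$. We claim that

$$\prod_{k=m+1}^n(1-t_k)=O(n^{-1/\kappa}).\tag{3.12}$$

We may assume $t_k<1$ for all $k>m$. Let $\Lambda_n=\prod_{k=m+1}^n(1-t_k)^{-\kappa}$. Bernoulli's inequality gives

$$\frac{\lambda_k}{\lambda_{k-1}}=1+\frac{\kappa_kt_k}{1-t_k}\le(1-t_k)^{-\kappa},$$

so $\lambda_n\le\lambda_m\Lambda_n$. Therefore

$$\Lambda_n-\Lambda_{n-1}=\Lambda_n\big(1-(1-t_n)^\kappa\big)\ge\Lambda_nt_n\ge r_n/\lambda_m.$$

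By i), $\Lambda_n$ grows at least linearly, which proves (3.12).

Hence $\sum_n\|x_n-x'_n\|^p<\infty$, and $x_n-x'_n\to0$ in order by Lemma 2.2. Since $\|b_m\|$ in (3.11) can be made arbitrarily small, $x_n\to0$ in order. □

*Remark 3.4.* For arbitrary steps $r_n$, the choice $t_n=r_n/(r_1+\dots+r_n)$ gives $\kappa_n=1$. The choice $t_n=1$ with increasing $r_n$, for which $x_n=J_{r_n}u$, gives $\kappa_n=0$. In both cases the constant in Theorem 3.2 is $q\Gamma_p$.

Of the two examples in [17], the choice $r_n=1+1/n$, $t_n=1/n$ has $\kappa_n\to1$ and satisfies i) and ii) for every $p$. The choice $r_n=n$, $t_n=1/n$ has $\kappa_n\to2$ and satisfies them for $p>2$.

We turn to the perturbed algorithm of [17]. Let $A^n$ be $m$-accretive operators with $D(A^n)=D(A)$ and

$$\mathcal H(A^nx,Ax)\le g(\|x\|)h_n\qquad(x\in D(A)),\tag{3.13}$$

where $\mathcal H$ is the Hausdorff distance and $g$ is bounded on bounded sets. No order property is required of $A^n$. Define

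$$z_n=(I+r_nA^n)^{-1}\big(t_nu+(1-t_n)z_{n-1}\big).\tag{3.14}$$

**Theorem 3.5.** *In addition to the hypotheses of Theorem 3.3, assume* (3.13) *and $t_n<1$ for $n\ge2$. Put $\pi_n=\prod_{k=2}^n(1-t_k)$. If $\sum_nr_nh_n/\pi_n<\infty$, then the sequence* (3.14) *converges to $Q_Su$ in order, for all $u,z_0\in E$.*

*Proof.* Let $\{x_n\}$ be given by (1.1). It is bounded, so $G=\sup_ng(\|x_n\|)<\infty$. Write $t_nu+(1-t_n)x_{n-1}=x_n+r_na_n$ with $a_n\in Ax_n$. For every $a\in A^nx_n$ we have $x_n=(I+r_nA^n)^{-1}(x_n+r_na)$, and so

$$\|z_n-x_n\|\le(1-t_n)\|z_{n-1}-x_{n-1}\|+r_n\|a_n-a\|.$$

By (3.13), the infimum of the last term over $a$ is at most $Gr_nh_n$. It follows that $\|z_n-x_n\|/\pi_n$ is bounded. By (3.12), $\sum_n\pi_n^p<\infty$. Now apply Lemma 2.2 and Theorem 3.3. □

For a nonexpansive mapping and the averages (1.3), the method needs neither homogeneity nor $p=2$.

**Theorem 3.6.** *Let $1<p<\infty$, and let $T:E\to E$ be order preserving and nonexpansive, with $T0=0$. For $u\in E$, define $s_n$ by* (1.3)*. Then there are $b,b'\ge0$ in $E$ such that*

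$$-b'\le\frac{s_n}n\le b\quad(n\ge1),\qquad\|b\|,\|b'\|\le q\,\Gamma_p\|u\|.$$

*Proof.* Fix $N$, and let $W$ minimize $\frac1p\sum_{n=1}^N\|W_n-W_{n-1}\|^p$ on the closed convex set

$$\{W\in E^{N+1}:\ W_0=0,\ W_n\ge s_n\text{ for }1\le n\le N\}.$$

Put $y_n=W_n-W_{n-1}$ and $Y=\|y_1\|$. Exactly as for (3.6), we have $j(y_1)\ge\dots\ge j(y_N)\ge0$.

Define $W'_0=0$ and $W'_n=u+TW_{n-1}$. Since $T$ preserves order, $W'$ belongs to the same convex set. Its increments satisfy $y'_1=u$ and $\|y'_n\|\le\|y_{n-1}\|$ for $n\ge2$. The first order condition for the minimum and (2.1) give

$$
\begin{aligned}
0\le\sum_{n=1}^N\langle y'_n-y_n,j(y_n)\rangle
&\le\|u\|Y^{p-1}-Y^p+\frac1p\sum_{n=2}^N\big(\|y_{n-1}\|^p-\|y_n\|^p\big)\\
&\le\|u\|Y^{p-1}-\frac{Y^p}q.
\end{aligned}
$$

Thus $Y\le q\|u\|$. Lemma 2.4 provides $b_N\ge y_1,\dots,y_N\ge 0$ with $\|b_N\|\le q\Gamma_p\|u\|$. Then

$$s_n\le W_n=y_1+\dots+y_n\le nb_N\qquad(n\le N).$$

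Take for $b$ a weak cluster point of $\{b_N\}$. For $b'$, use the mapping $x\mapsto-T(-x)$ and the point $-u$. □

**Corollary 3.7** (noncommutative Akcoglu theorem)**.** *Let $\mathcal M$ be a von Neumann algebra with a normal faithful semifinite trace, let $1<p<\infty$, and let $T$ be a positive linear contraction of $L_p(\mathcal M)$. Let $M_n$ be the averages* (1.2)*, and let $F$ be the mean ergodic projection onto the fixed space of $T$.*

*i) For every $u\ge0$ there is $b\in L_p(\mathcal M)$ such that $0\le M_nu\le b$ for all $n$, and*

$$\|b\|\le\frac p{p-1}\|u\|\quad(p\ge2),\qquad\|b\|\le\frac p{p-1}\Big\lceil\frac p{p-1}\Big\rceil\|u\|\quad(1<p<2).$$

*ii) For every $u\in L_p(\mathcal M)$, the averages $M_nu$ converge to $Fu$ bilaterally almost uniformly.*

*Proof.* The operator $T$ maps $E$ into $E$, and $s_n/n=M_nu$. So i) follows from Theorem 3.6.

For ii), we may assume $u\in E$, by taking real and imaginary parts. Given $\eta>0$, the mean ergodic theorem allows us to write

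$$u=Fu+(v-Tv)+u',\qquad v,u'\in E,\quad\|u'\|\le\eta.$$

The sequence $M_n(v-Tv)=(v-T^nv)/n$ tends to $0$ in order by Lemma 2.2 i). By i), applied to $|u'|$, we have $\pm M_nu'\le b$ for all $n$, with $\|b\|\le q\Gamma_p\eta$. Hence $M_nu\to Fu$ in order, and Lemma 2.2 ii) completes the proof. □

*Remark 3.8.* The constant in Corollary 3.7 cannot be lowered for $p\ge2$. Indeed, let $(Tu)(k)=u(k-1)$ on $\ell_p(\mathbb Z)$, and let $u\ge0$ be supported on the positive integers. Any majorant satisfies $b(k)\ge\frac1k\sum_{i=1}^ku(i)$, and $p/(p-1)$ is the best constant in Hardy's inequality. As $p\to1$, our constant has order $(p-1)^{-2}$. Junge and Xu [10] showed that this order is optimal already for positive operators that are contractive on both $L_1$ and $L_\infty$.
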